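\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Short Proofs of Computable Evasion in a Disk\\ and $\epsilon$-Catch in Compact Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ibragimov, Khoussainov and Pauly proved that in Rado's \emph{Lion versus Man} game in a closed disk, Man has a computable non-deterministic winning strategy from any two distinct starting points. We give a simpler proof. After an opening move, one strict inequality selects each of Man's moves, keeps him in the disk, and forces the play to last forever. We also reprove their theorem on $\epsilon$-catch in compact convex sets, where the pursuer sees the evader's position and velocity. There one explicit formula replaces two auxiliary games and a projection lemma.
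\end{abstract}

\section{Introduction}

\subsection{Background}

In a pursuit-evasion game with simple motions, Pursuer $x$ and Evader $y$ move in a subset of $\mathbb R^n$ according to
\[
\dot x=u,\quad \dot y=v,\quad |u|\le 1,\quad |v|\le 1,\quad x(0)=x_0\ne y_0=y(0).
\]
Pursuer aims either at an exact catch, $x(t)=y(t)$, or at an $\epsilon$-catch, $|x(t)-y(t)|\le\epsilon$. Rado's Lion and Man problem asks about exact catch in a closed disk.

Besicovitch showed that Evader wins Rado's game (see \cite{littlewood}, and \cite{blw} for a short account). Evader runs along segments perpendicular to her current radius, on the side away from Pursuer. The lengths of the segments have an infinite sum, while their squares have a small sum. In a known variant she runs perpendicular to the line joining her to Pursuer, on the side nearer to the centre. Hafner \cite{hafner} presents this variant, with references to the Russian edition of \cite{littlewood} and to a 1965 problem book by Devid\'e. Neither strategy is computable, since each must decide on which side of a line a point lies. Bollob\'as, Leader and Walters \cite{blw} proved that Evader has no continuous winning strategy.

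For $\epsilon$-catch the winner is Pursuer. Running towards Evader suffices in compact convex sets and in many other spaces; see Alexander, Bishop and Ghrist \cite{abg} and Yufereva \cite{yufereva}.

Ibragimov, Khoussainov and Pauly \cite{ikp} asked whether the winners can compute their moves. Their main result, Theorem 17, gives Evader a computable non-deterministic winning strategy in the disk. Their Theorem 13 gives Pursuer an $\epsilon$-catch along a trajectory computable from Evader's control, when that control is continuous. We know of no other proofs of these two effective statements.

\subsection{Contributions}

We prove both theorems without using any result of \cite{ikp}.

\medskip\noindent
{\bf 1}. Section \ref{S:catch} treats $\epsilon$-catch. The proof in \cite{ikp} solves a game with a faster pursuer in a half-space, shows that projection onto the arena is computable, projects the trajectory, and slows it down. In Theorem \ref{T:catch} we write down the trajectory directly and check it with the triangle inequality. The resulting strategy is computable everywhere, whereas \cite[Corollary 16]{ikp} gives computability almost everywhere.

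\medskip\noindent
{\bf 2}. Section \ref{S:disk} proves the main result (Theorem \ref{T:disk}). The proof in \cite{ikp} fixes a sequence of concentric circles and constructs two target points on each. It chooses between them by testing Pursuer against two tangent balls, and then compares the travel times with the harmonic series. It also treats a start on the boundary separately, and it uses the radial direction, which is undefined at the centre.

We start instead from the sideways move of \cite{hafner}. Its direction is always defined, and \emph{both} sides are safe, so no safety test is needed. The choice of side only affects the distance to the boundary, where a small error is harmless. What we add is a step length read from Evader's current position, and the inequality (\ref{E:rule}), which fixes the permitted error. This inequality also replaces the circles and the series estimate. A single opening move serves all initial positions.

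\medskip\noindent
{\bf 3}. Sections \ref{S:smooth} and \ref{S:det} are complements, not used in the proofs above. The first recovers the smooth strategy of \cite[Section 4.1]{ikp}. The second applies the argument of \cite{blw} to show that a computable piecewise-blind strategy that wins against all Pursuer paths cannot be deterministic.

\subsection{Computability on $\mathbb R^n$}

A \emph{representation} of $z\in\mathbb R^n$ is a sequence of rational points $z_j$ with $|z-z_j|\le 2^{-j}$. A point is \emph{computable} if it has a computable representation.

\begin{definition}
A multivalued function $F$ is \emph{computable} if an oracle machine turns every representation of every $z$ in the domain of $F$ into a representation of some value in $F(z)$. The value may depend on the representation. Ordinary functions are the single-valued case.
\end{definition}

We use the following standard facts \cite{weihrauch}. The arithmetic operations, $\max$, $\sqrt z$ and $2^z$ are computable on their domains, and computability is preserved by composition. The indefinite integral of a continuous function is computable relative to that function. Single-valued computable functions are continuous.

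Finally, a true strict inequality between two reals is confirmed by sufficiently good approximations. Hence, \emph{given two strict inequalities of which at least one holds, a machine can select one that holds}: it tests both in parallel and takes the first to be confirmed.

\section{Extracting a strategy for $\epsilon$-catch}\label{S:catch}

Let $S\subset\mathbb R^n$ be compact and convex, let $\epsilon>0$ be rational, and let $x_0,y_0\in S$ be computable points with $|x_0-y_0|>\epsilon$. In the game $\Gamma(S,\epsilon)$ the controls are Borel functions and both players must stay in $S$. As in \cite{ikp}, Pursuer knows the current values of $x$, $y$ and $v$. The play ends, and Pursuer wins, when $|x-y|\le\epsilon$ first holds. We do not need the assumption, made in \cite{ikp}, that $S$ is computable.

Pursuer will stay on the segment from $x_0$ to Evader. This is the classical radial idea \cite{littlewood}, which also appears in \cite[Theorem 10]{ikp}; moreover, the proof of \cite[Theorem 13]{ikp} ends by contracting a trajectory towards $x_0$ by a constant factor. We contract Evader's own trajectory, by a factor prescribed as a function of time.

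\begin{theorem}\label{T:catch}
In the game $\Gamma(S,\epsilon)$ Pursuer has a computable winning strategy $u(x,y,v)$. For every continuous control $v$ of Evader, the resulting trajectory of Pursuer is computable relative to $v$.
\end{theorem}

\begin{proof}
Translate so that $x_0=0$, and put $d=|y_0|$ and $\lambda(t)=t/(t+d)$. Pursuer follows the trajectory
\begin{equation}\label{E:pursuit}
x(t)=\lambda(t)\,y(t),\qquad\text{with velocity}\qquad
\dot x=\frac{d}{(t+d)^2}\,y+\frac{t}{t+d}\,v .
\end{equation}
It lies in $S$ for all $t\ge0$, by convexity. Since $|y(t)|\le t+d$, the speed is at most $\frac{d}{t+d}+\frac{t}{t+d}=1$. Pursuer wins because
\[
|y(t)-x(t)|=\frac{d\,|y(t)|}{t+d}\le\frac{d\cdot\operatorname{diam}S}{t+d}\longrightarrow 0 .
\]
If $v$ is continuous, then $x(t)=\lambda(t)\bigl(y_0+\int_0^t v(s)\,ds\bigr)$ is computable relative to $v$.

It remains to express the velocity without using $t$. Define
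\[
\mu=\frac{|x|}{\max(|y|,\epsilon)},\qquad
w=\frac{(1-\mu)^2}{d}\,y+\mu v,\qquad
u(x,y,v)=\frac{w}{\max(|w|,1)} .
\]
The function $u$ is computable everywhere, and $|u|\le1$. Along (\ref{E:pursuit}), until the play ends, we have $|y|\ge|y-x|\ge\epsilon$. Hence $\mu=\lambda$ and $u=w=\dot x$, so (\ref{E:pursuit}) is consistent with $u$. It is the only such trajectory, because $u$ is locally Lipschitz in $x$, uniformly for $y\in S$ and $|v|\le1$.
\end{proof}

\section{Evasion in a disk}\label{S:disk}

The players now move in a closed disk of computable radius centred at the origin, and Pursuer needs an exact catch. Dividing lengths and times by the radius, we may assume that the arena is the closed unit disk $D$. A \emph{Pursuer path} is any $1$-Lipschitz map $x:[0,\infty)\to D$ with $x(0)=x_0$. We use the strategies introduced in \cite{ikp}.

\begin{definition}
A \emph{piecewise-blind} strategy proceeds in moves $k=0,1,\dots$, starting at time $t_0=0$. At time $t_k$ Evader observes $p_k=x(t_k)$ and $e_k=y(t_k)$. She selects a unit vector $v_k$ and a duration $\Delta_k>0$, and runs with velocity $v_k$ until $t_{k+1}=t_k+\Delta_k$.

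The strategy is \emph{computable non-deterministic} if $(v_k,\Delta_k)$ is selected by a computable multivalued function of $(k,p_k,e_k)$. It is \emph{winning} if, for every Pursuer path and all permitted selections, Evader stays in $D$, is never caught, and $\sum_k\Delta_k=\infty$.
\end{definition}

\begin{theorem}[{\cite[Theorem 17]{ikp}}]\label{T:disk}
Evader has a computable non-deterministic piecewise-blind strategy that wins from every pair of distinct initial positions in $D$.
\end{theorem}

\begin{proof}
Put $h(z)=(1-|z|^2)/2$, so that $h(z)>0$ exactly when $z$ is an interior point of $D$. We drop the index $k$ when discussing a single move. The strategy is as follows.
\begin{itemize}
\item At move $0$, Evader runs straight towards $p$ for time $\Delta=|p-e|/3$.
\item At every later move she runs for time $\Delta=h(e)$, along a unit vector $v$ perpendicular to $p-e$ such that
\begin{equation}\label{E:rule}
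h(e+\Delta v)>2^{-\Delta}\,h(e).
\end{equation}
\end{itemize}
Steps 1 and 2 below show, by induction on $k$, that every move starts with $p\ne e$ and every move after move $0$ starts with $h(e)>0$.

\medskip\noindent
{\bf Step 1}. \emph{The move is computable and ends in the interior of $D$.}
Move $0$ is given by a computable formula. It ends strictly between two distinct points of $D$, hence in the interior.

At a later move we have $0<\Delta\le 1/2$. The two unit vectors perpendicular to $p-e$ are computable from $p$ and $e$. They are opposite, so one of them has $\langle e,v\rangle\le0$. For this vector,
\[
h(e+\Delta v)=h(e)-\Delta\langle e,v\rangle-\frac{\Delta^2}{2}
\ \ge\ \Bigl(1-\frac{\Delta}{2}\Bigr)h(e)\ >\ 2^{-\Delta}h(e).
\]
The last inequality holds because $2^{-s}$ is strictly convex and agrees with $1-s/2$ at $s=0$ and $s=1$. So at least one of the two vectors satisfies the strict inequality (\ref{E:rule}), and Evader finds one that does by testing both in parallel. By (\ref{E:rule}) the move ends in the interior. By convexity every move stays in $D$.

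\medskip\noindent
{\bf Step 2}. \emph{Evader is not caught during the move.}
At time $s\in[0,\Delta]$ after the start of the move, Pursuer is within distance $s$ of $p$. Evader's distance from $p$ is $|p-e|-s>s$ at move $0$, and $\sqrt{|p-e|^2+s^2}>s$ at a later move.

\medskip\noindent
{\bf Step 3}. \emph{The total time is infinite.}
For $k\ge1$, inequality (\ref{E:rule}) reads $\Delta_{k+1}>2^{-\Delta_k}\Delta_k$. If $T=\sum_k\Delta_k$ were finite, then iterating would give $\Delta_k\ge 2^{-T}\Delta_1>0$ for all $k\ge1$. This contradicts the finiteness of $T$.
\end{proof}

Note that the durations are single-valued. The only non-deterministic choice is one sign per move.

\subsection{Smooth trajectories}\label{S:smooth}

Step 2 leaves Evader some spare time, which she can use to start and stop gently. In this subsection her speed may vary during a move.

\begin{corollary}[{\cite[Section 4.1]{ikp}}]
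From any distinct initial positions, Evader has a computable non-deterministic winning strategy all of whose trajectories are smooth.
\end{corollary}

\begin{proof}
Let $\sigma$ be the usual smooth step function. It is non-decreasing, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and its derivatives are uniformly computable. At each move Evader selects $v$ and $\Delta$ as in Theorem \ref{T:disk}. Put $z=e+\Delta v$ and $\eta=(|z-p|-\Delta)/2$, which is positive by Step 2. She runs in direction $v$ for time $\Delta+\eta$, with speed
\[
\sigma(s/\eta)-\sigma\bigl((s-\Delta)/\eta\bigr)
\]
at time $s$ of the move. This smooth function takes values in $[0,1]$, vanishes outside $(0,\Delta+\eta)$, and has integral $\Delta$. So she travels along the same segment from $e$ to $z$.

A catch at time $s$ would give $|z-p|\le s+(\Delta+\eta-s)<|z-p|$, which is impossible. Steps 1 and 3 apply unchanged. Her velocity is a locally finite sum of smooth functions, so it is smooth, and all its derivatives are computable from the data of the moves.
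\end{proof}

\subsection{Can the non-determinism be removed?}\label{S:det}

Section 4.2 of \cite{ikp} asks whether Evader can win both computably and deterministically. For piecewise-blind strategies and unrestricted Pursuer paths the answer is no. The argument is that of Bollob\'as, Leader and Walters \cite[Theorem 7]{blw}; we only check the continuity that it requires. It uses Brouwer's theorem that every continuous map $D\to D$ has a fixed point.

\begin{proposition}
Fix distinct initial positions. No piecewise-blind strategy in which $(v_k,\Delta_k)$ is a single-valued computable function of $(k,p_k,e_k)$ wins against all Pursuer paths.
\end{proposition}

\begin{proof}
Suppose that such a strategy wins. For $q\in D$ consider the Pursuer path $x_q(t)=x_0+\min(t/2,1)(q-x_0)$, and let $y_q$ be Evader's reply. Computable functions are continuous, so by induction $t_k,p_k,e_k,v_k,\Delta_k$ depend continuously on $q$. Given $q_0$, choose $K$ such that $t_K>2$ at $q_0$. Then $t_K>2$ for all $q$ near $q_0$, and for these $q$,
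\[
y_q(2)=y_0+\sum_{k<K}\bigl(\min(t_{k+1},2)-\min(t_k,2)\bigr)v_k .
\]
Thus $q\mapsto y_q(2)$ is a continuous map $D\to D$. At a fixed point $q$ we have $y_q(2)=q=x_q(2)$, so Evader is caught.
\end{proof}

The argument does not produce a computable $q$. It therefore does not settle the variant in which Evader only has to escape computable Pursuer paths.

\end{document}
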